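\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Variance of Lipschitz Functions\\
under Bounded Pair Potentials, via Ferromagnetic Needles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich showed that an undirected chain with pair potentials in $[r,R]$, $r>0$, has contraction coefficient at most $(R-r)/(R+r)$, and hence satisfies a concentration inequality. We determine how much concentration this hypothesis gives on an arbitrary finite graph, allowing any finite alphabet and any single-site weights. The largest variance of a Hamming-Lipschitz function $f$, and the largest value of $\mu(e^{\lambda f})\mu(e^{-\lambda f})$, are exactly those of the magnetization of the zero-field Ising ferromagnet with $\tanh\beta=(R-r)/(R+r)$. This fixes the optimal sub-Gaussian constant within a factor of $2$. On boxes of $\Z^2$, the worst-case variance is linear in the volume if and only if $R/r<1+\sqrt2$. The main tool is a localization theorem: each measure in the class is a finite mixture of relabelled Ising ferromagnets in external fields, all giving the same mean to one prescribed function. It also shows that these ferromagnets have the worst Glauber relaxation time and the worst entropy tensorization constant in the class.
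\end{abstract}

\section{Introduction}
\subsection{Background}
The bounded differences inequality \cite{mcd} says that if $\mu$ is a product measure on $\Omega^n$ and $f$ is $1$-Lipschitz for the Hamming metric, then $\mu\{|f-\mu f|>t\}\le2\exp(-2t^2/n)$. In 1996 Marton \cite{marton} extended it to contracting Markov chains. Later work \cite{samson,cckr,kr} replaced contraction by mixing coefficients. Let $\bar\eta_{ij}$ be the largest total variation distance between two conditional laws of $(X_j,\dots,X_n)$ given values of $(X_1,\dots,X_i)$ that differ only in the last coordinate. Let $\Delta$ be the upper triangular matrix with these entries and unit diagonal. Then
\begin{equation}\label{eq:eta}
\mu\{|f-\mu f|>t\}\le 2\exp\Bigl(-\frac{t^2}{2n\|\Delta\|_\infty^2}\Bigr).
\end{equation}

Kontorovich \cite{kont} estimated $\bar\eta_{ij}$ for several Markov-type processes. In Section 3.2 of that paper he considered the undirected graphical models
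\begin{equation}\label{eq:model}
\mu(x)\propto\prod_{uv\in E}\psi_{uv}(x_u,x_v),\qquad 0<r\le\psi_{uv}\le R,
\end{equation}
on a graph $G=(V,E)$. When $G$ is a path, he proved that the contraction coefficients are at most
\begin{equation}\label{eq:theta}
\theta=\frac{R-r}{R+r},
\end{equation}
a quantity that also appears in Birkhoff's theorem on positive operators \cite{birk}. Consequently $\|\Delta\|_\infty\le1/(1-\theta)$ whatever the alphabet. We ask for the best conclusion that can be drawn from \eqref{eq:model}, on a path or on any other graph.

Several partial answers are known. For chains, Paulin \cite{paulin} reduced the factor $(1-\theta)^{-2}$ to a constant multiple of the mixing time. For trees with $\theta$-contracting kernels, Shriver \cite{shriver} proved a bound that the Ising model matches up to a factor of order $1/(1-\theta^2)$. For graphs with cycles, the inequalities of K\"ulske \cite{kulske} and Chatterjee \cite{chat} apply under Dobrushin's condition. The entries of the Dobrushin matrix of \eqref{eq:model} are at most $\theta$, which on $\Z^2$ covers the range $R/r<5/3$. Disagreement percolation gives another high-temperature criterion \cite{cckr}. Chazottes, Gallo and Takahashi \cite{cgt} reached the critical point for particular lattice models, including the Ising and Potts ferromagnets, by means of finitary codings.

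Within the class of Ising ferromagnets there is a sharp comparison. Ding, Song and Sun \cite{dss} proved that an external field cannot make a covariance larger than its zero-field value; see \cite{abbd,ho} for recent proofs and extensions to other ferromagnets. Bauerschmidt and Dagallier \cite{bd} used this to prove a logarithmic Sobolev inequality up to the critical point. These arguments depend on ferromagnetism. A general measure \eqref{eq:model} has an unordered alphabet and may be frustrated.

\subsection{Main results}
We show that the general case reduces to the ferromagnetic one without loss. Let $\av{\cdot}$ denote expectation in the zero-field Ising model on $G$ at inverse temperature $\beta=\frac12\log(R/r)$, so that $\tanh\beta=\theta$, and put $Q=\sum_{u,v}\av{\sigma_u\sigma_v}$. For every finite $G$, every measure \eqref{eq:model} on a finite alphabet and every $1$-Lipschitz $f$, Theorem \ref{thm:main} and Corollary \ref{cor:tail} give
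\begin{equation}\label{eq:intro}
\Var_\mu f\le \frac Q4,\qquad
\mu(e^{\lambda f})\,\mu(e^{-\lambda f})\le\bigl\langle e^{\frac\lambda2\sum_v\sigma_v}\bigr\rangle^2,\qquad
\mu\{f-\mu f\ge t\}\le e^{-t^2/Q}.
\end{equation}
The first two inequalities are equalities when the alphabet is $\{\pm1\}$, the potentials equal $R$ on the diagonal and $r$ off it, and $f=\frac12\sum_vx_v$. They therefore cannot be improved on any graph. The third has the optimal sub-Gaussian constant up to a factor of at most $2$; we do not determine that constant exactly. The full statements allow edge-dependent bounds, single-site weights and weighted Hamming metrics.

The principal new ingredient is Theorem \ref{thm:needle}. Given $\mu$ and one function $g$, it writes $\mu$ as a mixture of Ising ferromagnets on the same graph, in external fields and with relabelled spins, in each of which $g$ has mean $\mu g$. Theorem \ref{thm:func} draws the consequences for Poincar\'e and entropy inequalities.

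\begin{rem}
Decompositions that preserve a linear constraint go back to the localization lemma of Lov\'asz and Simonovits \cite{ls}, and our use of extreme points follows Fradelizi and Gu\'edon \cite{fg}. The closest result for spin systems is due to Eldan, Koehler and Zeitouni \cite{ekz}. They decompose an Ising model into models with rank-one interaction, controlling the operator norm of the interaction. Our components keep the graph and the strength of each edge, and this is what makes the constants exact. The reduction to two symbols per site is the linear programming argument used for one site in \cite[Section 3.2]{kont}. The step that we have not seen before is the one that makes all the edges ferromagnetic simultaneously.
\end{rem}

Section \ref{sec:tools} collects the auxiliary facts, and Section \ref{sec:ferro} treats ferromagnets. Section \ref{sec:general} contains the decomposition and the general results. Section \ref{sec:examples} evaluates the constants on chains, trees and lattices, and shows that on lattices no estimate of $\bar\eta_{ij}$ could give \eqref{eq:intro} through \eqref{eq:eta}.

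\subsection{Notation and definitions}
Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices, $\Omega$ is a finite set with $|\Omega|\ge2$, and each edge $e$ carries a number $\beta_e\in[0,\infty)$. We write $\mu f$ for the integral of $f$, and $\Ent_\mu F=\mu(F\log F)-\mu F\log\mu F$ for $F\ge0$. For $c\in[0,\infty)^V$, let
\[
d_c(x,y)=\sum_{v:\,x_v\ne y_v}c_v,
\]
and let $\Lip(c)$ be the set of functions with $|f(x)-f(y)|\le d_c(x,y)$ for all $x,y$.

The \emph{strength} of a potential $\psi:\Omega\times\Omega\to(0,\infty)$ is
\[
\frac14\max_{a,a',b,b'}\log\frac{\psi(a,b)\psi(a',b')}{\psi(a,b')\psi(a',b)}.
\]
A potential with values in $[r,R]$ has strength at most $\frac12\log(R/r)$. Let $\calP=\calP(G,\beta,\Omega)$ be the set of probability measures on $\Omega^V$ of the form
\begin{equation}\label{eq:class}
\mu(x)\propto\prod_{v\in V}w_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v),
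\end{equation}
where each $w_v$ is nonnegative and not identically zero, and each $\psi_e$ has strength at most $\beta_e$. This class contains \eqref{eq:model} when $\beta_e=\frac12\log(R/r)$.

For $h\in\R^V$, the Ising ferromagnet in the field $h$ is the measure
\[
\pi_h(\sigma)\propto\exp\Bigl(\sum_{uv\in E}\beta_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Bigr),\qquad\sigma\in\{\pm1\}^V.
\]
We also allow $h_v=+\infty$, which freezes $\sigma_v$ at $+1$. Such a measure is the limit of $\pi_{\min(h,k)}$ as $k\to\infty$. We write $\av F=\pi_0F$ and
\[
\ell_c(\sigma)=\frac12\sum_vc_v\sigma_v,\qquad
Q(c,c')=\sum_{u,v}c_uc'_v\av{\sigma_u\sigma_v},\qquad Q(c)=Q(c,c).
\]

A \emph{relabelling} is a map $\iota(\sigma)=(\iota_v(\sigma_v))_{v\in V}$ in which each $\iota_v:\{\pm1\}\to\Omega$ is injective. A \emph{needle} is the image of some $\pi_h$, $h\in(-\infty,\infty]^V$, under a relabelling. Given $\iota$, we fix maps $s_v:\Omega\to\{\pm1\}$ with $s_v(\iota_v(\pm1))=\pm1$. The potential $\exp(Js_u(a)s_v(b))$ has strength $|J|$. Hence every relabelled Ising model with couplings $J_e\in[-\beta_e,\beta_e]$ and arbitrary fields belongs to $\calP$. In particular, needles do.

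\section{Correlation and compactness}\label{sec:tools}
We use two published inequalities for ferromagnets. The first is that of Fortuin, Kasteleyn and Ginibre \cite{fkg}.

\begin{lem}\label{lem:fkg}
If $h\in\R^V$ and $F,F'$ are coordinatewise nondecreasing on $\{\pm1\}^V$, then $\pi_h(FF')\ge\pi_hF\cdot\pi_hF'$.
\end{lem}

The second is that of Ding, Song and Sun \cite[Theorem 1.1 and Corollary 1.3]{dss}.

\begin{lem}\label{lem:dss}
For $h\in\R^V$, $t\in[0,\infty)^V$ and $u,v\in V$,
\[
\pi_{h+t}\sigma_v-\pi_{h-t}\sigma_v\le2\pi_t\sigma_v,\qquad
\Cov_{\pi_h}(\sigma_u,\sigma_v)\le\av{\sigma_u\sigma_v}.
\]
\end{lem}

We also need an elementary property of the class $\calP$.

\begin{lem}\label{lem:compact}
The set $\calP$ is compact.
\end{lem}
\begin{proof}
Fix $o\in\Omega$ and replace each $\psi_e$ by
\[
\tilde\psi_e(a,b)=\frac{\psi_e(a,b)\psi_e(o,o)}{\psi_e(a,o)\psi_e(o,b)},
\]
absorbing the one-variable factors into the site weights. The new potential has the same strength and takes values in $[e^{-4\beta_e},e^{4\beta_e}]$. Rescale each $w_v$ to be a probability vector. The parameters now range over a compact set, on which the normalizing constant in \eqref{eq:class} is at least $\prod_ee^{-4\beta_e}$. Thus $\calP$ is a continuous image of a compact set.
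\end{proof}

\section{Ising ferromagnets}\label{sec:ferro}
We first prove the desired bounds for $\pi_h$. The comparison of a Lipschitz function with a linear one by the FKG inequality is a device of Newman \cite{newman80}. Lemma \ref{lem:dss} then removes the field.

\begin{lem}\label{lem:ferro}
Let $h\in(-\infty,\infty]^V$, and let $f\in\Lip(c)$ and $f'\in\Lip(c')$ be functions on $\{\pm1\}^V$. Then, for all $\lambda\in\R$,
\begin{align}
\Cov_{\pi_h}(f,f')&\le\tfrac14Q(c,c'),\label{eq:fcov}\\
\pi_h(e^{\lambda f})\,\pi_h(e^{-\lambda f})&\le\av{e^{\lambda\ell_c}}^2\le\exp\bigl(\lambda^2Q(c)/4\bigr).\label{eq:flap}
\end{align}
\end{lem}
\begin{proof}
By continuity we may assume $h\in\R^V$. Write $\pi=\pi_h$, $\ell=\ell_c$ and $\ell'=\ell_{c'}$. Raising $\sigma_v$ from $-1$ to $1$ increases $\ell$ by $c_v$ and changes $f$ by at most $c_v$. So $\ell\pm f$ are nondecreasing, as are $\ell'\pm f'$. By Lemma \ref{lem:fkg},
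\[
2\Cov_\pi(\ell,\ell')-2\Cov_\pi(f,f')=\Cov_\pi(\ell+f,\ell'-f')+\Cov_\pi(\ell-f,\ell'+f')\ge0.
\]
By Lemma \ref{lem:dss}, $\Cov_\pi(\ell,\ell')\le Q(c,c')/4$. This proves \eqref{eq:fcov}.

All terms of \eqref{eq:flap} are even in $\lambda$, so after rescaling $f$ and $c$ we may take $\lambda=1$. Put $A=(\ell+f)/2$ and $B=(\ell-f)/2$. These functions are nondecreasing, with $f=A-B$ and $\ell=A+B$. Four applications of Lemma \ref{lem:fkg} give
\[
\pi(e^f)\,\pi(e^{-f})\le\pi(e^A)\,\pi(e^{-B})\,\pi(e^B)\,\pi(e^{-A})\le\pi(e^\ell)\,\pi(e^{-\ell}).
\]
For $s\ge0$, Lemma \ref{lem:dss} with $t=sc/2$ yields
\[
\frac{d}{ds}\log\bigl[\pi(e^{s\ell})\,\pi(e^{-s\ell})\bigr]
=\pi_{h+sc/2}\,\ell-\pi_{h-sc/2}\,\ell
\le2\pi_{sc/2}\,\ell
=2\frac{d}{ds}\log\av{e^{s\ell}}.
\]
Integrating over $[0,1]$ proves the first inequality in \eqref{eq:flap}.

The second is known \cite{newman75}, and also follows from \eqref{eq:fcov}. The function $s\mapsto\log\av{e^{s\ell}}$ and its derivative vanish at $0$. Its second derivative is the variance of $\ell$ under $\pi_{sc/2}$, which is at most $Q(c)/4$.
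\end{proof}

\section{Undirected graphical models}\label{sec:general}
\subsection{Statement of results}

\begin{thm}\label{thm:needle}
For every $\mu\in\calP$ and every $g:\Omega^V\to\R$, there are needles $\nu_1,\dots,\nu_m$ and positive weights $p_1,\dots,p_m$ with sum $1$ such that
\[
\mu=\sum_{i=1}^mp_i\nu_i,\qquad \nu_ig=\mu g\quad\text{for all }i.
\]
\end{thm}

No regularity is required of $g$. The fields and relabellings depend on $g$ and on $i$, but the couplings of every needle are the given numbers $\beta_e$.

Let $\mu^*\in\calP$ be a relabelling of $\pi_0$, and let $f_c^*(x)=\frac12\sum_vc_vs_v(x_v)$. Then $f_c^*\in\Lip(c)$, and its law under $\mu^*$ is that of $\ell_c$ under $\pi_0$.

\begin{thm}\label{thm:main}
Let $\mu\in\calP$, $f\in\Lip(c)$, $f'\in\Lip(c')$ and $\lambda\in\R$. Then
\begin{align}
|\Cov_\mu(f,f')|&\le\tfrac14Q(c,c'),\label{eq:cov}\\
\mu(e^{\lambda f})\,\mu(e^{-\lambda f})&\le\av{e^{\lambda\ell_c}}^2\le\exp\bigl(\lambda^2Q(c)/4\bigr).\label{eq:lap}
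\end{align}
For all $c,c',\lambda$, equality holds in \eqref{eq:cov} and in the first inequality of \eqref{eq:lap} when $\mu=\mu^*$, $f=f_c^*$ and $f'=f_{c'}^*$.
\end{thm}

To state the consequences, let $W_c$ be the transportation distance with cost $d_c$, and let $D(\cdot\|\cdot)$ be relative entropy. Let $K(c)$ be the least constant such that
\[
\mu\bigl(e^{\lambda(f-\mu f)}\bigr)\le e^{\lambda^2K(c)/2}\qquad\text{for all }\mu\in\calP,\ f\in\Lip(c),\ \lambda\in\R.
\]

\begin{cor}\label{cor:tail}
Let $c\ne0$.
\begin{enumerate}
\item[(a)] For $\mu\in\calP$ and any probability measures $\rho,\rho'$ on $\Omega^V$,
\[
W_c(\rho,\rho')^2\le Q(c)\bigl[D(\rho\|\mu)+D(\rho'\|\mu)\bigr].
\]
For $\mu=\mu^*$, no smaller constant can replace $Q(c)$.
\item[(b)] We have $Q(c)/4\le K(c)\le Q(c)/2$. In particular, $\mu\{f-\mu f\ge t\}\le e^{-t^2/Q(c)}$ for $\mu\in\calP$, $f\in\Lip(c)$ and $t\ge0$.
\end{enumerate}
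\end{cor}

\subsection{Proof of Theorem \ref{thm:needle}}
Subtracting a constant, assume $\mu g=0$. The set $\calP_g=\{\nu\in\calP:\nu g=0\}$ is compact by Lemma \ref{lem:compact}. Its convex hull is therefore a compact convex subset of $\R^{\Omega^V}$. By Minkowski's theorem, $\mu$ is a finite convex combination of extreme points of this hull, and these lie in $\calP_g$. It suffices to show that each extreme point $\nu$ is a needle.

We use extremality as follows. There is no function $k$ on $\Omega^V$ such that
\begin{equation}\label{eq:perturb}
\begin{gathered}
\nu k=0,\qquad\nu(kg)=0,\qquad\nu\{k\ne0\}>0,\\
(1+\eps k)\nu\in\calP\quad\text{for all sufficiently small }|\eps|.
\end{gathered}
\end{equation}
Indeed, $\nu$ would then be the midpoint of the two distinct measures $(1\pm\eps k)\nu\in\calP_g$.

\medskip\noindent\emph{Step 1: at most two symbols occur at each vertex.}
Write $\nu$ in the form \eqref{eq:class}, and let $S_v$ be the support of $w_v$. The potentials are positive, so the support of $\nu$ is $\prod_vS_v$. Suppose $|S_v|\ge3$. The conditions $\nu k=\nu(kg)=0$ are two homogeneous linear equations for a function $k$ of $x_v\in S_v$, so they have a nonzero solution. Extend it by zero to $\Omega$. For small $|\eps|$ the factor $1+\eps k$ is positive and can be absorbed into $w_v$. Thus $k$ satisfies \eqref{eq:perturb}, a contradiction.

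\medskip\noindent\emph{Step 2: a choice of labels.}
Let $U=\{v:|S_v|=2\}$. The coordinates outside $U$ are constant under $\nu$. For $v\in U$, label the two elements of $S_v$ by $\sigma_v=\pm1$, and put
\[
b_v=\nu(g\sigma_v).
\]
Exchanging the labels at $v$ changes the sign of $b_v$ and of no other $b_u$. We choose the labels so that
\begin{equation}\label{eq:gauge}
b_v\ge0\qquad\text{for all }v\in U.
\end{equation}

Every positive function $\phi$ on $\{\pm1\}^2$ can be written as $\exp(J\sigma\sigma'+a\sigma+a'\sigma'+a'')$, where
\begin{equation}\label{eq:J}
J=\frac14\log\frac{\phi(1,1)\phi(-1,-1)}{\phi(1,-1)\phi(-1,1)}.
\end{equation}
An edge with an endpoint outside $U$ contributes only a field or a constant. Hence $(\sigma_v)_{v\in U}$ is, under $\nu$, an Ising model on the subgraph induced by $U$, with finite fields and couplings $J_e\in[-\beta_e,\beta_e]$.

\medskip\noindent\emph{Step 3: with these labels, $J_e=\beta_e$ for every edge inside $U$.}
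Suppose that $J_{uv}<\beta_{uv}$ for some edge $uv$ with $u,v\in U$. By \eqref{eq:gauge}, there are $\alpha,\gamma\ge0$, not both zero, with $\alpha b_u=\gamma b_v$. We may take $(\alpha,\gamma)=(b_v,b_u)$, or $(1,0)$ if $b_u=b_v=0$. On the support of $\nu$ define
\[
k=\alpha(\sigma_u-\nu\sigma_u)-\gamma(\sigma_v-\nu\sigma_v).
\]
Then $\nu k=0$. Since $\nu g=0$, we also have $\nu(kg)=\alpha b_u-\gamma b_v=0$. All four values of $(\sigma_u,\sigma_v)$ have positive probability, so $\nu\{k\ne0\}>0$.

Write $1+\eps k=z+\eps\alpha\sigma_u-\eps\gamma\sigma_v$, where $z=z(\eps)\to1$ as $\eps\to0$. For small $|\eps|$ this is a positive function of $(\sigma_u,\sigma_v)$. Multiplying $\nu$ by it changes only the fields at $u$ and $v$ and the coupling $J_{uv}$. By \eqref{eq:J}, the coupling becomes
\[
J_{uv}+\frac14\log\frac{z^2-\eps^2(\alpha-\gamma)^2}{z^2-\eps^2(\alpha+\gamma)^2}.
\]
Because $\alpha\gamma\ge0$, the added term is nonnegative \emph{for both signs of $\eps$}. It tends to $0$ with $\eps$. So for small $|\eps|$ the new coupling lies in $[J_{uv},\beta_{uv}]\subseteq[-\beta_{uv},\beta_{uv}]$, and $(1+\eps k)\nu\in\calP$. Thus $k$ satisfies \eqref{eq:perturb}, again a contradiction.

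\medskip
Finally, for $v\notin U$ give the label $+1$ to the element of $S_v$, give the label $-1$ to any other symbol, and set $h_v=+\infty$. For $u\in U$, let $h_u$ be the field found in Step 2 minus $\sum_{v\notin U,\,uv\in E}\beta_{uv}$. Then $\nu$ is the relabelling of $\pi_h$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:tail}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Composition with a relabelling preserves membership in $\Lip(c)$, so Lemma \ref{lem:ferro} holds for every needle. Apply Theorem \ref{thm:needle} with $g=f$. As $\nu_if=\mu f$ for all $i$,
\[
\Cov_\mu(f,f')=\mu\bigl((f-\mu f)f'\bigr)=\sum_ip_i\Cov_{\nu_i}(f,f')\le\tfrac14Q(c,c').
\]
Replacing $f$ by $-f$ completes the proof of \eqref{eq:cov}. Next apply Theorem \ref{thm:needle} with $g=e^{\lambda f}$. For the resulting decomposition,
\[
\mu(e^{\lambda f})\,\mu(e^{-\lambda f})=\sum_ip_i\,\nu_i(e^{\lambda f})\,\nu_i(e^{-\lambda f})\le\av{e^{\lambda\ell_c}}^2.
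\]
The last inequality of \eqref{eq:lap} is part of \eqref{eq:flap}. The equality cases follow from the definitions and the invariance of $\pi_0$ under $\sigma\mapsto-\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
(a) We use the usual passage from a product of Laplace transforms to a transportation inequality (compare Maurey \cite{maurey}). The variational formula for entropy gives $\rho F\le D(\rho\|\mu)+\log\mu(e^F)$. Apply it to $(\rho,\lambda f)$ and to $(\rho',-\lambda f)$, where $\lambda>0$ and $f\in\Lip(c)$. By \eqref{eq:lap},
\[
\rho f-\rho'f\le\frac{D(\rho\|\mu)+D(\rho'\|\mu)}{\lambda}+\frac{\lambda Q(c)}4.
\]
Minimize over $\lambda$ and take the supremum over $f$. Kantorovich duality gives the inequality.

For optimality, take $\rho\propto e^{\eps f_c^*}\mu^*$ and $\rho'\propto e^{-\eps f_c^*}\mu^*$. Since $\Var_{\mu^*}f_c^*=Q(c)/4$, as $\eps\downarrow0$ we have
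\[
W_c(\rho,\rho')\ge\rho f_c^*-\rho'f_c^*=\tfrac12\eps Q(c)+O(\eps^2),\qquad
D(\rho\|\mu^*)+D(\rho'\|\mu^*)=\tfrac14\eps^2Q(c)+O(\eps^3).
\]

(b) Jensen's inequality gives $\mu(e^{-\lambda f})\ge e^{-\lambda\mu f}$, so \eqref{eq:lap} implies $K(c)\le Q(c)/2$. Letting $\lambda\to0$ in the definition of $K(c)$ shows that $K(c)\ge\Var_{\mu^*}f_c^*=Q(c)/4$. The tail bound is Markov's inequality with $\lambda=2t/Q(c)$.
\end{proof}

\subsection{Functional inequalities}
Theorem \ref{thm:needle} applies equally to functions that are not Lipschitz. Let $\Var_vF$ and $\Ent_vF$ denote the variance and entropy of $F$ under $\mu$, conditional on all coordinates except $x_v$. Let $C_{\rm var}(\mu)$ and $C_{\rm ent}(\mu)$ be the least nonnegative constants in
\[
\Var_\mu F\le C_{\rm var}(\mu)\sum_v\mu(\Var_vF),\qquad
\Ent_\mu F\le C_{\rm ent}(\mu)\sum_v\mu(\Ent_vF),
\]
where $F\ge0$ in the second inequality. The relaxation time of the heat-bath Glauber dynamics is $nC_{\rm var}(\mu)$.

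\begin{thm}\label{thm:func}
For every $G$, $\beta$ and $\Omega$,
\[
\sup_{\mu\in\calP}C_{\rm var}(\mu)=\sup_{h\in\R^V}C_{\rm var}(\pi_h),\qquad
\sup_{\mu\in\calP}C_{\rm ent}(\mu)=\sup_{h\in\R^V}C_{\rm ent}(\pi_h).
\]
\end{thm}
\begin{proof}
Relabelling changes neither constant, which gives ``$\ge$''. For the converse we use the concavity argument of \cite{ekz,lee}. We have
\[
\mu(\Var_vF)=\inf_H\mu\bigl((F-H)^2\bigr),\qquad
\mu(\Ent_vF)=\inf_{H>0}\mu\bigl(F\log(F/H)-F+H\bigr),
\]
where $H$ ranges over functions that do not depend on $x_v$. Both expressions are therefore concave in $\mu$. They are also continuous in $\mu$. Indeed, each is a sum, over the values of the other coordinates, of the probability of those values times a bounded quantity that is continuous wherever that probability is positive.

Let $C=\sup_{h\in\R^V}C_{\rm var}(\pi_h)$, which we may assume finite. By continuity, the variance inequality holds with constant $C$ for all needles, including those with frozen spins. Decompose $\mu$ by Theorem \ref{thm:needle} with $g=F$. Since all the means $\nu_iF$ agree,
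\[
\Var_\mu F=\sum_ip_i\Var_{\nu_i}F\le C\sum_v\sum_ip_i\,\nu_i(\Var_vF)\le C\sum_v\mu(\Var_vF),
\]
where each conditional variance is taken under the measure that integrates it. The same decomposition satisfies $\Ent_\mu F=\sum_ip_i\Ent_{\nu_i}F$, so the argument applies to entropy as well.
\end{proof}

Explicit bounds for ferromagnets transfer in the same way. Let $b$ be the $\ell_2$ operator norm of the symmetric matrix $(\beta_{uv})$, with zero entries off $E$, and let $\chi=\max_u\sum_v\av{\sigma_u\sigma_v}$. Bauerschmidt and Dagallier \cite[Theorem 1.1]{bd} proved that, for all $h\in\R^V$,
\begin{equation}\label{eq:bd}
\Ent_{\pi_h}(F^2)\le\bigl(\tfrac12+2be^{4b\chi}\bigr)\sum_v\pi_h\bigl[(F(\sigma)-F(\sigma^v))^2\bigr],
\end{equation}
where $\sigma^v$ is $\sigma$ with the spin at $v$ reversed. (Their normalization makes the interaction matrix positive definite by a diagonal shift, so their inverse temperature may be any number greater than $2b$.) For $F$ on $\Omega^V$, let $\partial_vF(x)$ be the largest value of $|F(x)-F(y)|$ over all $y$ that agree with $x$ off $v$.

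\begin{cor}
For every $\mu\in\calP$ and every $F:\Omega^V\to\R$,
\[
\Ent_\mu(F^2)\le\bigl(\tfrac12+2be^{4b\chi}\bigr)\sum_v\mu\bigl[(\partial_vF)^2\bigr].
\]
\end{cor}
\begin{proof}
The inequality holds for needles by \eqref{eq:bd} and continuity. Both sides are averages of their values on the needles given by Theorem \ref{thm:needle} with $g=F^2$.
\end{proof}

\section{Chains, trees and lattices}\label{sec:examples}
In this section $\beta_e=\beta=\frac12\log(R/r)$ for all $e$, the number $\theta=\tanh\beta$ is given by \eqref{eq:theta}, and $Q=Q(c)$ with $c\equiv1$. By Theorem \ref{thm:main}, $Q/4$ is the maximal variance of a $1$-Lipschitz function over $\calP$. When $|\Omega|=2$, the maximum is attained within the smaller class \eqref{eq:model}.

\subsection{Chains and trees}
On a tree, $\av{\sigma_u\sigma_v}=\theta^{\operatorname{dist}(u,v)}$. For a path with $n$ vertices this gives
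\[
Q=n\,\frac Rr-\frac{2\theta(1-\theta^n)}{(1-\theta)^2}.
\]
The bound obtained from \eqref{eq:eta} and \eqref{eq:theta} involves $n(1-\theta)^{-2}=n(R+r)^2/(4r^2)$. So the quadratic dependence on $R/r$ can be lowered to a linear one, and no further. The order of this improvement agrees with \cite{paulin}, and Theorem \ref{thm:main} supplies the exact variance.

If a rooted tree has at most $L$ vertices in each level, then
\[
Q\le nL\sum_{k\in\Z}\theta^{|k|}=nL\,\frac Rr,
\]
whereas the estimate of $\|\Delta\|_\infty$ in \cite[Section 4]{kont} is exponential in $L$. Shriver's theorem \cite{shriver} gives the same dependence on $L$, with an extra factor $1/(1-\theta^2)$. Both of those results cover all trees of $\theta$-contracting kernels, a larger class than the undirected trees considered here.

\begin{rem}
The contraction bound \eqref{eq:theta} is a special case of \eqref{eq:cov}. On a path, change the weight at vertex $i$ so that $X_i$ is uniform on two given symbols $y,y'$. This leaves the transition kernel $p_i$ unchanged. The covariance of the indicators of $\{X_i=y\}$ and $\{X_{i+1}\in A\}$ is then $\frac14[p_i(A\mid y)-p_i(A\mid y')]$, and \eqref{eq:cov} bounds it by $\theta/4$.
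\end{rem}

\subsection{Lattices}
Let $G$ be the nearest-neighbour graph on $\{1,\dots,N\}^d$, where $d\ge2$, and let $n=N^d$. Let $\av{\cdot}_{\Z^d}$ be the infinite-volume Ising state with free boundary conditions, and put $\chi(\beta)=\sum_{x\in\Z^d}\av{\sigma_0\sigma_x}_{\Z^d}$. It is known that $\chi(\beta)<\infty$ if and only if $\beta$ is below the critical value $\beta_c(d)$ \cite{abf,simon}, and that $e^{2\beta_c(2)}=1+\sqrt2$ \cite{onsager}.

\begin{cor}\label{cor:lattice}
With the maximum taken over $\mu\in\calP$ and $1$-Lipschitz $f$,
\[
\lim_{N\to\infty}\frac1n\max_{\mu,f}\Var_\mu f=\frac{\chi(\beta)}4.
\]
The limit is finite if and only if $R/r<e^{2\beta_c(d)}$, which for $d=2$ means $R/r<1+\sqrt2$. In that range, all such $\mu$ and $f$ satisfy
\[
\mu\{|f-\mu f|\ge t\}\le2\exp\Bigl(-\frac{t^2}{n\chi(\beta)}\Bigr),\qquad t\ge0.
\]
\end{cor}
\begin{proof}
By Griffiths' inequalities \cite{fv}, zero-field correlations are nonnegative and increase with the graph. Hence $Q\le n\chi(\beta)$. For fixed $m$, all but $o(n)$ vertices are centres of boxes of radius $m$ contained in $G$. Therefore
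\[
\liminf_{N\to\infty}\frac Qn\ge\sum_{x\in[-m,m]^d}\av{\sigma_0\sigma_x}_{[-m,m]^d},
\]
and the right side increases to $\chi(\beta)$ as $m\to\infty$. Now apply Theorem \ref{thm:main} and Corollary \ref{cor:tail}.
\end{proof}

No sharpening of the estimates on $\bar\eta_{ij}$ could produce this corollary from \eqref{eq:eta}, however weak the interaction.

\begin{prop}
Let $\beta>0$, $N\ge2$ and $\mu=\pi_0$. For every enumeration of the vertices,
\[
\|\Delta\|_\infty\ge\frac{\delta}{d}\,N^{d-1},\qquad\text{where }\delta=\frac{\beta}{\cosh^2(2d\beta)}.
\]
\end{prop}
\begin{proof}
The vertices numbered $1$ and $n$ are joined by a path with at most $d(N-1)$ edges. So some edge joins vertices $i<k$ with
\[
k-i\ge\frac{n-1}{d(N-1)}\ge\frac{N^{d-1}}d.
\]
Condition on any values of $\sigma_1,\dots,\sigma_{i-1}$. Let $S$ be the sum of the spins at the neighbours of $k$ other than $i$, so that $|S|\le2d-1$. Given all the other spins, $\sigma_k=1$ has probability
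\[
q(\sigma_i,S)=\tfrac12\bigl[1+\tanh(\beta(\sigma_i+S))\bigr].
\]
This is increasing in $S$, and $q(1,S)-q(-1,S)\ge\delta$ by the mean value theorem. By Lemma \ref{lem:fkg}, applied to the conditioned ferromagnet, the law of $S$ given $\sigma_i=1$ stochastically dominates its law given $\sigma_i=-1$. Changing $\sigma_i$ from $-1$ to $1$ therefore raises the probability of $\sigma_k=1$ by at least $\delta$. It follows that $\bar\eta_{ij}\ge\delta$ for all $i<j\le k$, and row $i$ of $\Delta$ has sum at least $(k-i)\delta$.
\end{proof}

Thus $n\|\Delta\|_\infty^2$ is at least of order $n^2$ on these graphs, while the worst-case variance is of order $n$ throughout the range $R/r<e^{2\beta_c(d)}$.

One question remains open here, namely the value of $K(c)$ within $[Q(c)/4,\,Q(c)/2]$. For graphs without edges, the bounded differences inequality shows that the lower endpoint is correct, so in that case our tail bound loses a factor of $2$ in the exponent. By Theorem \ref{thm:needle} with $g=f$, the constant $K(c)$ is unchanged if $\calP$ is replaced by the set of needles. To decide whether $K(c)=Q(c)/4$ on every graph, it is therefore enough to consider Ising ferromagnets in external fields.

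\end{document}
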